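# Improved Linear Rates for Strongly Monotone Inclusions and the Optimal Rate under Differentiability at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $0\in F(x)+B(x)$ in a Hilbert space, where $F$ is $\eta$-strongly monotone and $L$-Lipschitz, $B$ is maximal monotone and $\kappa=L/\eta>1$. The hybrid proximal extragradient analysis of Marques Alves and Svaiter guarantees at best the convergence factor $1-1/(2\kappa)+O(\kappa^{-2})$ per evaluation of $F$. Under the same assumptions we obtain $1-3/(5\kappa)+O(\kappa^{-2})$. If $F$ is Fréchet differentiable at the solution, we obtain an explicit asymptotic factor $\rho=1-4/(3\sqrt3\,\kappa)+O(\kappa^{-2})$. In infinite dimension, no deterministic method improves on $\rho$, even for affine $F$, and no deterministic method attains $\rho$ for all Lipschitz $F$. Thus nonlinear problems are strictly harder than affine ones, for every $\kappa>1$.

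**Keywords** Strongly monotone operators · Hybrid proximal extragradient method · Splitting methods · Conformal maps · Lower complexity bounds

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C60

## 1 Introduction

The hybrid proximal extragradient (HPE) method [1] is a proximal point method that tolerates relative errors in its subproblems. Marques Alves and Svaiter [2] adapted it to inclusions with an $\eta$-strongly monotone component. Their main result, [2, Theorem 3.1], shows that the distance to the solution and the residual decay like $\mu_k^{-1/2}$, where $\mu_k=\prod_{i\le k}(1+2\lambda_i\eta)$ and the $\lambda_i$ are the stepsizes.

The strength of this bound depends on how fast $\mu_k$ can grow for a given amount of work. The implementable methods of [2] address
$$0\in F(x)+B(x),\tag{1}$$
where $F$ is $\eta$-strongly monotone and $L$-Lipschitz and $B$ is maximal monotone. Put $\kappa=L/\eta$. These methods evaluate $F$ twice per iteration and give $\mu_k=\omega^{2k}$ with $\omega<\kappa^{-1}+\sqrt{1+\kappa^{-2}}$. The guaranteed factor per evaluation is therefore at best $1-1/(2\kappa)+O(\kappa^{-2})$.

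Later work has the same leading constant. Operator extrapolation guarantees $(1+\kappa^{-1})^{-1/2}$ for variational inequalities [3, Theorem 2.3], and the stepsize limit $1/(2L)$ of the forward-reflected-backward method [4] is sharp [5]. We know of no guarantee for (1) with a leading constant above $1/2$.

We first find the exact contraction factor of the method in [2]. It improves on $\mu_k^{-1/2}$, but the gain vanishes as the error tolerance tends to one. We then prove the following for (1), with $\kappa>1$ and
$$\rho:=2\sin\frac{\pi\beta}{4\pi-2\beta}=1-\frac{4}{3\sqrt3\,\kappa}+O(\kappa^{-2}),\qquad \beta:=\arccos\frac1\kappa .\tag{2}$$

- With no further assumption, a factor $\bar\rho=1-3/(5\kappa)+O(\kappa^{-2})$ per evaluation is attainable (Theorem 4.1). It is smaller than the factors of [2,3] for every $\kappa\ge\sqrt5$.
- For every $B$, the factor $\rho$ is attained nonasymptotically if $F$ is affine, and asymptotically if $F$ is Fréchet differentiable at the solution (Theorems 5.1 and 5.2). In infinite dimension no deterministic method does better (Theorem 6.1).
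- Differentiability cannot be dropped. In infinite dimension, every deterministic method converges with a factor at least $\tilde\rho>\rho$ on some Lipschitz problem, where $\tilde\rho$ does not depend on the method (Theorem 6.2).

These results concern the convergence factor; the order $\kappa\log(1/\varepsilon)$ is already optimal. Our methods use one resolvent per evaluation of $F$, whereas the Tseng variant in [2] uses one per two evaluations.

For linear equations, the factor (2) is due to Beckermann, Goreinov and Tyrtyshnikov [6]. Conformal maps and Faber polynomials are classical tools in that setting [7,8]. Shugart and Altschuler [9] proved a lower bound with leading constant $4/(3\sqrt3)$ for Krylov methods on unconstrained linear problems, and Theorem 6.1 is a version of it with the exact factor. Positive real functions were used to design splitting methods in [10]. In convex minimization, smoothness is known to improve asymptotic rates [11], and general functions are known to be harder than quadratics [12]. The contributions here are the factor $\bar\rho$, the attainment of $\rho$ with an arbitrary $B$ and a nonlinear $F$, and the strict separation.

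Section 2 fixes notation and introduces a conformal map. Section 3 sharpens [2, Theorem 3.1]. Sections 4 and 5 present the new methods, and Section 6 contains the lower bounds.

## 2 Basic Concepts and Notation

Throughout, $X$ is a real Hilbert space. For problem (1) we assume:

B.1) $F:X\to X$ is $\eta$-strongly monotone and $L$-Lipschitz, with $0<\eta<L$;

B.2) $B:X\rightrightarrows X$ is maximal monotone.

There is then a unique solution $x^*$. We write $b^*=-F(x^*)$ and $d_0=\|x_0-x^*\|$. By strong monotonicity,
$$v\in F(y)+B(y)\quad\Longrightarrow\quad\|y-x^*\|\le\|v\|/\eta.\tag{3}$$
Let $\lambda>0$, $y=(I+\lambda B)^{-1}u$, $b=(u-y)/\lambda\in B(y)$ and $u^*=x^*+\lambda b^*$. Expanding squares and using $\langle y-x^*,b-b^*\rangle\ge0$ gives
$$\max\left\{\|y-x^*\|,\ \|(2y-u)-(2x^*-u^*)\|,\ \frac{\|F(y)+b\|}{\sqrt{L^2+\lambda^{-2}}}\right\}\le\|u-u^*\|.\tag{4}$$

Let $\mathbb D$ be the open unit disc and $K=\{z\in\mathbb C:|z|\le L,\ \operatorname{Re}z\ge\eta\}$. With $\nu=Le^{i\beta}$, $\alpha=2-\beta/\pi$ and $\vartheta=\pi-\pi/\alpha$, define $g$ on $\mathbb D$ by
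$$\frac{g(w)-\nu}{g(w)-\bar\nu}=\left(\frac{1-we^{-i\vartheta}}{1-we^{i\vartheta}}\right)^{\alpha},$$
using the principal branch. Set
$$P(w)=\frac{-g(w)}{wg'(w)}=\sum_{j\ge0}p_jw^j,\qquad Q(w)=\frac1{wg'(w)}=\sum_{j\ge0}q_jw^j,\qquad\tau=Q(\rho).$$

**Lemma 2.1** *The following hold.*

*(a) $g$ maps $\mathbb D$ conformally onto the exterior of $K$, has a simple pole at $0$, and extends continuously to the unit circle. It satisfies $g(\bar w)=\overline{g(w)}$, it increases on $]0,1[$, and $g(\rho)=0$.*

*(b) The $p_j,q_j$ are real and bounded, $p_0=1$, $q_0=0$, $P(\rho)=0$, and*
$$\operatorname{Re}\,(P(w)+zQ(w))\ge\frac{1-|w|}{1+|w|}\qquad(w\in\mathbb D,\ z\in K).$$

*(c) $0<\tau\le(1-\rho^2)/(2\eta\rho)$.*

*Proof* (a) The fraction on the right maps $\mathbb D$ onto the half-plane $-\vartheta<\arg<\pi-\vartheta$. Its power fills the sector $\beta-\pi<\arg<\pi$, which is the image of the exterior of $K$ under $z\mapsto(z-\nu)/(z-\bar\nu)$. This gives the mapping properties, and the symmetry is read off the formula.

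On $]0,1[$ the function $g$ is real and injective, avoids $K$, and tends to $g(1)=\eta$. Hence it increases from $-\infty$. The equation $g(w)=0$ reads $\arg(1-we^{-i\vartheta})=\beta/\alpha$, so $w=\sin(\beta/\alpha)/\sin(\vartheta+\beta/\alpha)$. This equals $\rho$ because $\vartheta+\beta/\alpha=\pi/2+\beta/(2\alpha)$.

(b) For $z\in K$, the function $f=1/(z-g)$ is univalent and vanishes at $0$. Its image is starlike because $K$ is convex. Hence $\operatorname{Re}(wf'/f)>0$ [13, Chapter 2]. Therefore $P+zQ=f/(wf')$ has positive real part and equals $1$ at the origin. Harnack's inequality gives the stated bound. Carathéodory's inequality gives $|p_j+zq_j|\le2$ for all $z\in K$, so both sequences are bounded. The remaining claims follow from (a).

(c) The inverse of $g$ maps the half-plane $\operatorname{Re}z<\eta$ into $\mathbb D$ and $0$ to $\rho$. By the Schwarz–Pick lemma, $\rho\tau=1/g'(\rho)\le(1-\rho^2)/(2\eta)$. □

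## 3 The Exact Contraction Factor of the HPE Variant

Let $A$ and $B$ be maximal monotone, with $A$ being $\eta$-strongly monotone, and let $0\in A(x^*)+B(x^*)$. Denote by $B^{[\varepsilon]}$ the $\varepsilon$-enlargement of $B$. Fix $\sigma\in[0,1[$ and put $s_k=\sqrt{1+2\lambda_k\eta}$. The method of [2] finds $v_k\in A(y_k)+B^{[\varepsilon_k]}(y_k)$ and updates $x_k$ according to
$$e_k:=\lambda_kv_k+y_k-x_{k-1},\qquad\frac{\|e_k\|^2}{s_k^2}+2\lambda_k\varepsilon_k\le\sigma^2\|y_k-x_{k-1}\|^2,\qquad x_k=y_k-\frac{e_k}{s_k^2}.$$

**Proposition 3.1** *If $\eta>0$, then*
$$\|x_k-x^*\|\le c_k\|x_{k-1}-x^*\|,\qquad c_k:=\frac{2s_k+\sigma(s_k^2+1)}{s_k(s_k^2+2\sigma s_k+1)}<\frac1{s_k}.$$
*For any stepsizes, equality can hold for all $k$. In particular, [2, Theorem 3.1(a)] remains true with $\mu_k$ replaced by $\prod_{i\le k}c_i^{-2}>\mu_k$.*

*Proof* Write $s=s_k$. By [2, Proposition 3.1(d)],
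$$s^2\|x_k-x^*\|^2+(1-\sigma^2)\|y_k-x_{k-1}\|^2\le\|x_{k-1}-x^*\|^2 .$$
Also $\|x_k-x_{k-1}\|\le(1+\sigma/s)\|y_k-x_{k-1}\|$. So if $x_{k-1}\ne x^*$, the ratio $t=\|x_k-x^*\|/\|x_{k-1}-x^*\|$ satisfies
$$s^2t^2+s^2(1-\sigma^2)(s+\sigma)^{-2}(1-t)^2\le1.$$
The larger root of this quadratic is $c_k$. Equality holds for $A=\eta I$, $B=0$, $\varepsilon_k=0$ and $y_k=x_{k-1}/(1+\lambda_k\eta/(1+\sigma s))$. Finally, the proof of [2, Theorem 3.1(a)] uses $\mu_k$ only through the bound on $\|x_k-x^*\|$. □

The largest stepsizes in [2] correspond to $\sigma\to1$, and then $c_ks_k\to1$. To improve the leading constant we therefore change the method.

## 4 A Variant of the Peaceman–Rachford Method with One Evaluation per Iteration

Assume B.1 and B.2, and set
$$\ell=\max\{\sqrt{L^2-\eta^2},\,2\eta\},\quad t=\frac\eta\ell\le\frac12,\quad\theta=1+\frac{6t}5,\quad\bar\rho=\theta^{-1/2},\quad G=\frac{F-\eta I}{\ell}.$$

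> **Algorithm 1**
>
> (0) Given $x_0$, set $\lambda=1/(2\ell-\eta)$, $u_0=x_0-\lambda F(x_0)$ and $k=1$;
>
> (1) compute $y_k=(I+\lambda B)^{-1}u_{k-1}$ and $r_k=2y_k-u_{k-1}$;
>
> (2) compute
> $$x_k=\tfrac25x_{k-1}+\tfrac3{10}\big[(2-t)r_k-G(x_{k-1})\big],$$
> $$u_k=\tfrac83x_k-\tfrac23x_{k-1}-\tfrac43\big[G(x_k)-G(x_{k-1})\big]-r_k;$$
>
> (3) increase $k$ by one and return to step 1.

This is the Peaceman–Rachford iteration [14] with the resolvent of $F$ replaced by an explicit extrapolation. The point $y_k$ needs $k$ evaluations of $F$. One more gives
$$v_k:=F(y_k)+(u_{k-1}-y_k)/\lambda\in F(y_k)+B(y_k).$$
For $B=0$ and $\eta\to0$, the recursion becomes $x_{k+1}=x_k-(11F(x_k)-5F(x_{k-1}))/(10L)$. This is a generalized forward-reflected step, whose parameters lie on the boundary of the stability region for rotations found in [15].

**Theorem 4.1** *Under B.1 and B.2, for every $k\ge1$,*
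$$\|y_k-x^*\|\le2\bar\rho^{\,k-1}d_0,\qquad\|v_k\|\le5\ell\,\bar\rho^{\,k-1}d_0 .$$

*Proof* For $\zeta=x+if$ in the complexification of $X$, write $\zeta^2=\|x\|^2-\|f\|^2+2i\langle x,f\rangle$. This is a complex quadratic form. Suppose $(x,f)$ is a difference of two points of the graph of $G$. Then B.1 and $L^2\le\ell^2+\eta^2$ give $\|x\|^2-\|f\|^2\ge2t\langle x,f\rangle\ge0$. Hence, for $a\in\mathbb C$,
$$\operatorname{Im}(a\zeta^2)\ge0\quad\text{if}\quad\operatorname{Im}a\ge0\ \text{ and }\ \operatorname{Re}a+t\operatorname{Im}a\ge0.\tag{5}$$

Put $h=\theta-1$, $m=(1+2i)/3$ and $c=1-h\bar m$. Define
$$\zeta_k=x_k-x^*+i\,(G(x_k)-G(x^*)),\qquad\xi=\xi'+i\xi''=\zeta_k+m(\zeta_k-\zeta_{k-1}),$$
and $W_k=\operatorname{Im}(cm\,\zeta_k^2)$. Since $cm=(1-2t)/3+2i/3$, (5) gives $W_k\ge0$. Now
$$\xi^2=(1+m)\zeta_k^2-m\zeta_{k-1}^2+m(1+m)(\zeta_k-\zeta_{k-1})^2,$$
where $m(1+m)=10i/9$ and $c(1+m)=\theta cm+|c|^2$. Both $a=|c|^2$ and $a=ic$ satisfy the conditions in (5); for the latter, $\operatorname{Re}a+t\operatorname{Im}a=t(1-2t)/5$. Therefore
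$$\operatorname{Im}(c\,\xi^2)\ge\theta W_k-W_{k-1}.\tag{6}$$

Let $u^*=x^*-\lambda F(x^*)$ and $r^*=2x^*-u^*$. Step 2 is equivalent to
$$(2-t)(r_k-r^*)=2\xi'+\xi'',\qquad(2-t)(u_k-u^*)=2(1-t)\xi'-\xi''.$$
Set $\gamma=6(1+\theta(1-t))/(3-h)$, which lies in $[3.6,\,5.1]$. Expanding the squares gives
$$\begin{aligned}&(2-t)^2\big(\|r_k-r^*\|^2-\theta\|u_k-u^*\|^2\big)-\gamma\operatorname{Im}(c\,\xi^2)\\&\qquad=\frac{12t^2(25-32t+12t^2)}{25(3-h)}\|\xi'\|^2+h\Big(\frac{2\gamma}3-1\Big)\|\xi''\|^2\ \ge\ 0.\end{aligned}$$
By (4), $\|r_k-r^*\|\le\|u_{k-1}-u^*\|$. Together with (6), this shows that
$$E_k:=\|u_k-u^*\|^2+\gamma(2-t)^{-2}W_k\quad\text{satisfies}\quad\theta E_k\le E_{k-1}.$$

Finally, $\|u_0-u^*\|^2\le(1+\lambda^2L^2)d_0^2\le\frac{14}9d_0^2$. Writing $\zeta_0=x+if$, we have $W_0\le\frac23(\|x\|\|f\|+\|x\|^2-\|f\|^2)\le\frac56d_0^2$. Hence $E_0\le4d_0^2$. Both bounds now follow from (4) and $L^2+\lambda^{-2}\le5\ell^2$. □

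For $\kappa\ge\sqrt5$ we have
$$\bar\rho^{-2}=1+\frac{6}{5\sqrt{\kappa^2-1}}\ge1+\frac6{5\kappa}+\frac3{5\kappa^3}>1+\frac1\kappa+\frac1{2\kappa^2}>\omega .$$
So $\bar\rho$ is smaller than the factors of [2] and [3].

## 5 A Variant of the Forward-Backward Method with Factor $\rho$

We keep B.1 and B.2 and use the coefficients of Lemma 2.1.

> **Algorithm 2**
>
> (0) Given $y_0$, set $k=1$;
>
> (1) compute
> $$u_k=y_0-\tau F(y_0)-\sum_{j=1}^{k-1}\rho^j\Big[p_j(y_{k-j}-y_0)+q_j\big(F(y_{k-j})-F(y_0)\big)\Big];$$
>
> (2) compute $y_k=(I+\tau B)^{-1}u_k$, $b_k=(u_k-y_k)/\tau$ and $v_k=F(y_k)+b_k$;
>
> (3) increase $k$ by one and return to step 1.

Each iteration uses one resolvent and one new evaluation of $F$, and all past iterates are stored. Note that $v_k\in F(y_k)+B(y_k)$.

Put $y_j=y_0$ for $j<0$, $e_k=y_k-x^*$ and $u^*=x^*+\tau b^*$. Since $P(\rho)=0$ and $Q(\rho)=\tau$,
$$u_k-u^*=-\sum_{j\ge1}\rho^j\big[p_je_{k-j}+q_j(F(y_{k-j})-F(x^*))\big].\tag{7}$$
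Since $e_k-(u_k-u^*)=-\tau(b_k-b^*)$, monotonicity of $B$ gives
$$\langle e_k,\,e_k-(u_k-u^*)\rangle\le0\qquad(k\ge1).\tag{8}$$

**Lemma 5.1** *Let $M$ be a linear operator satisfying B.1, and let $T_j=p_jI+q_jM$. For $0<r\le1$ and every absolutely summable sequence $(h_k)_{k\le n}$ in $X$,*
$$\sum_{k\le n}\Big\langle h_k,\sum_{j\ge0}r^jT_jh_{k-j}\Big\rangle\ge\frac{1-r}{1+r}\sum_{k\le n}\|h_k\|^2 .$$

*Proof* Let $r<1$ and $\hat h(w)=\sum_{k\le n}h_kw^k$. By Parseval's identity, the left side is the mean over $|w|=1$ of
$$\operatorname{Re}\big\langle(P(rw)+Q(rw)M)\hat h(w),\hat h(w)\big\rangle,$$
computed in the complexification of $X$. The numerical range of $M$ lies in $K$, so Lemma 2.1(b) applies. The case $r=1$ follows by dominated convergence, because the $T_j$ are bounded. □

**Theorem 5.1** *Suppose that $F$ is affine, with linear part $M$.*

*(a) For all $k\ge1$, $\ \|u_k-u^*\|^2\le2\eta^{-1}\langle Me_0,e_0\rangle\,\rho^{2k-1}$.*

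*(b) From $x_0$, one can compute with $2\lceil\kappa\rceil$ evaluations a starting point $y_0$ for which*
$$\|y_k-x^*\|\le\rho^{k-1/2}d_0,\qquad\|v_k\|\le\sqrt{L^2+\tau^{-2}}\;\rho^{k-1/2}d_0\qquad(k\ge1).$$

*Proof* (a) Let
$$h_k=\rho^{-k}e_k,\qquad a_k=\sum_{j\ge1}T_jh_{k-j},\qquad E_n=\sum_{k\le n}\langle h_k,h_k+a_k\rangle.$$
For $k\ge1$, (7) gives $a_k=-\rho^{-k}(u_k-u^*)$, and then (8) gives $E_k\le E_{k-1}$. For $k\le0$ we have $h_k+a_k=\rho^{-k}\tau Me_0$. So, by Lemma 2.1(c),
$$E_0=\frac{\tau\langle Me_0,e_0\rangle}{1-\rho^2}\le\frac{\langle Me_0,e_0\rangle}{2\eta\rho}.$$
Apply Lemma 5.1 with $r=1$ to the sequence $(\dots,h_{k-2},h_{k-1},-a_k/2)$. It gives $\|a_k\|^2\le4E_{k-1}\le4E_0$, which is (a).

(b) Starting from $x_0$, perform $\lceil\kappa\rceil$ steps of Tseng's method [16]:
$$y=(I+B/L)^{-1}(x-F(x)/L),\qquad x^+=y-(F(y)-F(x))/L.$$
Here $v=L(x-x^+)\in F(y)+B(y)$ and $\|x^+-y\|\le\|x-y\|$. Hence
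$$\|x-x^*\|^2-\|x^+-x^*\|^2\ge\tfrac2L\langle v,y-x^*\rangle\ge\tfrac2L\langle M(y-x^*),y-x^*\rangle.$$
Let $y_0$ be the average of the points $y$. Summation and convexity give $\langle Me_0,e_0\rangle\le\eta d_0^2/2$. Now use (a) and (4). □

The next result carries this estimate over to nonlinear operators.

**Proposition 5.1** *Let $F$ be Fréchet differentiable at $x^*$, and let $\rho<s<1$.*

*(a) There are $\delta,C>0$ such that $\|e_0\|\le\delta$ implies $\|v_k\|\le Cs^k\|e_0\|$ for all $k\ge1$.*

*(b) If $y_k\to x^*$, then $\|v_k\|=O(s^k)$.*

*Proof* The derivative $M=F'(x^*)$ satisfies B.1. Put $r=\rho/s$, $a=(1-r)/(1+r)$, $\bar q=\sum_j|q_j|r^j$ and $\Delta_k=F(y_k)-F(x^*)-Me_k$. Define
$$S_n^2=\sum_{k\le n}s^{-2k}\|e_k\|^2,\qquad D_n^2=\sum_{k\le n}s^{-2k}\|\Delta_k\|^2.$$
Apply Lemma 5.1 to $h_k=s^{-k}e_k$. The terms with $k\le0$ sum to $\tau\langle Me_0,e_0\rangle/(1-s^2)$. By (7), (8) and Young's convolution inequality, the other terms sum to at most $\bar qS_nD_{n-1}$. Since $\|e_0\|\le S_n$,
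$$aS_n\le\frac{\tau L}{1-s^2}\|e_0\|+\bar qD_{n-1}\qquad(n\ge1).\tag{9}$$

Choose $\delta_0>0$ such that $\|e_k\|\le\delta_0$ implies $\|\Delta_k\|\le a\|e_k\|/(2\bar q)$. Let $C_0=\max\{1,\,2\tau L/(a(1-s^2))\}$.

Suppose $\|e_0\|\le\delta_0/C_0$. If $\|e_k\|\le\delta_0$ for all $k<n$, then (9) gives $S_n\le C_0\|e_0\|$, and hence $\|e_n\|\le\delta_0$. By induction, $S_n\le C_0\|e_0\|$ for all $n$.

Suppose instead that $e_k\to0$. Then $\bar qD_{n-1}\le\text{const}+aS_n/2$, so (9) shows that $S_n$ is bounded.

In both cases (7) gives $\|u_k-u^*\|\le s^kS_k\sum_j r^j(|p_j|+L|q_j|)$, and (4) finishes the proof. □

We now combine the two algorithms. The resulting method needs no information about the differentiability of $F$.

> **Algorithm 3**
>
> (0) Take $x_0$ as the current point and set $i=1$;
>
> (1) run $i$ iterations of Algorithm 1 from the current point, and call its last pair $(y_0,v_0)$;
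>
> (2) run Algorithm 2 from $y_0$ until the first $k\ge1$, if any, with $\|v_k\|>i\bar\rho^{\,k}\|v_0\|$;
>
> (3) take $y_{k-1}$ as the current point, increase $i$ by one and return to step 1.

Let $(\hat y_N,\hat v_N)$ be a pair of smallest residual among those computed with the first $N\ge2$ evaluations.

**Theorem 5.2** *Under B.1 and B.2, $\limsup_N\|\hat v_N\|^{1/N}\le\bar\rho$. If $F$ is also Fréchet differentiable at $x^*$, then*
$$\limsup_{N\to\infty}\|\hat v_N\|^{1/N}\le\rho .$$
*The same bounds hold for $\|\hat y_N-x^*\|$.*

*Proof* Let $\epsilon_1=\eta d_0$. For $i\ge2$, let $\epsilon_i$ be the residual of the point at which stage $i$ starts. Pair $k$ of stage $i$ is available after $i+1+k$ evaluations in that stage. If $k=0$ or the pair passes the test, then (3) and Theorem 4.1 give
$$\|v_k\|\le Ci\,\bar\rho^{\,i+2+k}\epsilon_i,\qquad C:=5\ell/(\eta\bar\rho^3).$$
In particular, a completed stage with $n_i$ evaluations gives $\epsilon_{i+1}\le Ci\,\bar\rho^{\,n_i}\epsilon_i$.

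The first $N$ evaluations reach only $J=O(\sqrt N)$ stages, and the last accepted pair is at most $J+2$ evaluations old. Thus
$$\|\hat v_N\|\le(CJ)^J\bar\rho^{\,N-J-2}\eta d_0,$$
which proves the first claim.

Now assume differentiability. We have $\rho<\bar\rho$, by Theorem 4.1 and Theorem 6.2 below, whose proof does not use this section. If there were infinitely many stages, their initial residuals $\|v_0\|$ would tend to zero, by the bounds above. Proposition 5.1(a) with $s=\bar\rho$, together with (3), would then give $\|v_k\|\le C'\bar\rho^{\,k}\|v_0\|$ in all late stages, with $C'$ independent of $i$. For $i\ge C'$ the test would never fail, a contradiction.

So some stage never ends. In that stage the test forces $y_k\to x^*$, and Proposition 5.1(b) applies for every $s\in\,]\rho,1[$. The bounds on distances follow from (3). □

## 6 Lower Bounds

In this section $X$ is infinite-dimensional and $B=0$, so resolvents give no information. A *deterministic method* knows $x_0,\eta,L$. It chooses each query $z_j$ from the earlier values of $F$, and it outputs a point $\hat x_N$ after $N$ evaluations. By translation we take $x_0=0$.

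Let $H$ be the space of square integrable functions on the unit circle with real Fourier coefficients. Integrals refer to normalized arc length. Let $V_k$ be the closed span of $\{w^{-j}:j\le k\}$. Multiplication by $g$ satisfies B.1 on $H$, since $g$ takes its boundary values in $K$. It maps $V_k$ into $V_{k+1}$.

The following lemma is the resisting oracle argument of [17].

**Lemma 6.1** *Consider a rule that answers successive queries $\tilde z_j\in V_{j-1}$, $j\ge1$, with vectors in $V_j$. Suppose that its answers always agree with some $\tilde F:H\to H$ satisfying B.1, whose zero we denote by $\tilde x$. Then for every deterministic method there are such an $\tilde F$ and an $F:X\to X$ satisfying B.1 with*
$$d_0=\|\tilde x\|,\qquad\|\hat x_N-x^*\|\ge\operatorname{dist}(\tilde x,V_N)\quad\text{for all }N.$$
*If $\tilde F$ is affine, so is $F$.*

*Proof* Fix an orthonormal family $(u_j)_{j\le0}$ in $X$ of infinite codimension. When $z_j$ is queried, choose a unit vector $u_j$ orthogonal to the earlier $u_i$, to $z_1,\dots,z_j$ and to $\hat x_0,\dots,\hat x_{j-1}$. Let $U$ be the isometry $w^{-j}\mapsto u_j$, and set
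$$F=U\tilde FU^*+\eta(I-UU^*).$$
The point $U^*z_j$ lies in $V_{j-1}$ and is determined by the $u_i$ with $i<j$. So $F(z_j)$ is determined by the rule's answer and the $u_i$ with $i\le j$, and the construction is consistent. Moreover $F$ satisfies B.1, $x^*=U\tilde x$, and $U^*\hat x_N\in V_N$. □

**Theorem 6.1** *For every deterministic method there is an affine $F$ satisfying B.1 such that $d_0>0$ and $\|\hat x_N-x^*\|\ge\rho^Nd_0$ for all $N$.*

*Proof* Take $\tilde x=1/(w-\rho)=\sum_{j\ge1}\rho^{j-1}w^{-j}$ and $\tilde F(x)=g\,(x-\tilde x)$. Since $g(\rho)=0$, we have $g\tilde x\in V_1$. Hence $\tilde F(V_k)\subset V_{k+1}$ for $k\ge0$. Also $\operatorname{dist}(\tilde x,V_N)=\rho^N\|\tilde x\|$. Apply Lemma 6.1. □

Thus the factor in Theorem 5.2 is optimal under differentiability. For affine problems, Theorems 5.1 and 6.1 show that the deterministic complexity of reaching relative error $\varepsilon\in\,]0,1[$ lies between $\log\varepsilon/\log\rho$ and this number plus $2\lceil\kappa\rceil+2$.

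We now show that general Lipschitz operators are harder.

**Theorem 6.2** *For all $0<\eta<L$ there are $\tilde\rho>\rho$ and $c_0>0$ with the following property. For every deterministic method there is an $F$ satisfying B.1 such that $d_0>0$ and*
$$\|\hat x_N-x^*\|\ge c_0\,\tilde\rho^{\,N}d_0\quad\text{for all }N.$$

The idea is that monotonicity and the Lipschitz bound are tight on two different arcs of the circle. This leaves a whole family of norms in which $F$ can be perturbed cheaply. A query can be close to the solution in only a few of these norms. We perturb $F$ on a ball, in one of the other norms, that contains no query.

*Proof* The letters $c,C$ denote positive constants that depend only on $\eta,L$ and may change from line to line. We first take an integer $m$ large, and then $\delta>0$ small in terms of $m$. Put $n=m^3$ and $T=e^{4m^2}$.

*Step 1: a linear operator with slack.* On the circle, let $D_1=\operatorname{Re}g-\eta$ and $D_2=L^2-|g|^2$. Let $I_1$ and $I_2$ be the arcs that $g$ maps onto the straight and the curved part of $\partial K$. Then $D_i\ge0$, $D_i=0$ on $I_i$, and $D_1+D_2>0$ except at two points.

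Let $g_\delta=(1-\delta)g+\delta(\eta+L)/2$. By convexity,
$$\operatorname{Re}g_\delta-\eta\ge c(D_1+\delta),\qquad L^2-|g_\delta|^2\ge c(D_2+\delta).\tag{10}$$
The function $g_\delta$ has exactly one zero $r$ in $\mathbb D$. This zero is simple, and $(1-C\delta)\rho\le r\le\rho$. Let $\pi_r$ be harmonic measure at $r$. Its density lies in $[c,C]$, so $\pi_i:=\pi_r(I_i)\ge c$.

*Step 2: a family of norms.* Define $\phi>0$ by
$$\phi^2=\min\{1,\ T^{-1}(1+(D_1+D_2)/\delta)\}.$$
As $\delta\to0$, $\log\phi\to0$ boundedly and almost everywhere. So we may assume
$$\Gamma:=\exp\int\log\phi\,d\pi_r\in[\tfrac12,1].$$
For $t\in\{0,2m,\dots,2m^2\}$, let $\psi_t=e^{t\pi_2}$ on $I_1$ and $\psi_t=e^{-t\pi_1}$ on $I_2$. Then $\int\log\psi_t\,d\pi_r=0$ and $T^{-1}\le\phi\psi_t^{\pm1}\le T$. Set $\|h\|_t=\|\phi\psi_th\|$.

Let $z,q\in V_k$ with $q(r)>0$, and let $h=z-q/g_\delta$. We claim that there is a real number $t(h)$ such that
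$$\|h\|_t\ge c\,q(r)\,r^k\,e^{c|t-t(h)|}\quad\text{for all these }t.\tag{11}$$
Indeed, $\xi=w^k(w-r)h$ belongs to the Hardy space $H^2$, and $|\xi(r)|=r^kq(r)/g_\delta'(r)$. Let $n_i$ be the $L^2(I_i)$ norm of $\phi h$. Use $\log|\xi(r)|\le\int\log|\xi|\,d\pi_r$, the bound $\Gamma\ge1/2$, and Jensen's inequality on each arc. This gives
$$n_1^{\pi_1}n_2^{\pi_2}\ge c\,q(r)r^k.$$
Since $\|h\|_t\ge\max\{e^{t\pi_2}n_1,e^{-t\pi_1}n_2\}$, (11) holds with $t(h)=\log(n_2/n_1)$.

*Step 3: admissible perturbations.* Let $a\in H$ satisfy $|a|=\phi/\psi_t$. For $h\in H$ and any $b>0$,
$$\|h\|_t\int|a||h|\le\|\phi\psi_th\|\,\|\phi\psi_t^{-1}h\|\le\int\tfrac12\phi^2\big((\psi_t/b)^2+(b/\psi_t)^2\big)|h|^2 .$$
Take for $b$ the value of $\psi_t$ on $I_i$. The last weight is at most $1$ on $I_i$. On the other arc it is at most $T\phi^2\le1+D_i/\delta$. Thus
$$\|h\|_t\int|a||h|\le\delta^{-1}\int(D_i+\delta)|h|^2\qquad(i=1,2).$$
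Let $\epsilon=c_1\delta$ and $f=g_\delta h-\sigma a$, where $\sigma$ is real and $|\sigma|\le\epsilon\|h\|_t$. By (10),
$$\langle f,h\rangle-\eta\|h\|^2\ge(c-c_1)\int(D_1+\delta)|h|^2,$$
$$L^2\|h\|^2-\|f\|^2\ge(c-2Lc_1)\int(D_2+\delta)|h|^2-c_1^2\delta^2T^4\|h\|^2 .$$
Fix $c_1>0$ small, depending only on $\eta,L$. Then both right sides are nonnegative for small $\delta$. Consequently, $x\mapsto g_\delta x-q-\chi(x)a$ satisfies B.1 for every $q\in H$ and every real function $\chi$ that is $\epsilon$-Lipschitz for $\|\cdot\|_t$.

*Step 4: the construction.* We define operators $F_s$ and vectors $q_s\in V_{sn}$, starting from $q_0=1$ and $F_0(x)=g_\delta x-1$. Put
$$\bar x_s=q_s/g_\delta,\qquad A_s=q_s(r)r^{sn},\qquad R_s=m^4r^nA_s.$$
Let $\mathcal O_s$ be the closed ball of $H$ with center $\bar x_s$ and radius $TR_s$. We maintain three properties:

(i) $A_s>0$ and $F_s$ satisfies B.1;

(ii) $F_s(V_k)\subset V_{k+1}$ for $k\ge sn$;

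(iii) $F_s(x)=g_\delta x-q_s$ on $\mathcal O_s$.

Answer the queries $\tilde z_j$ with $sn<j\le(s+1)n$ using $F_s$. Then put $h_j=\tilde z_j-\bar x_s$ for all $j\le(s+1)n$. There are $m+1$ values of $t$, spaced $2m$ apart. So one of them satisfies $|t-t(h_j)|\ge m$ for each of the last $m$ queries. Fix this $t$.

For the last $m$ queries, (11) with $k=(s+1)n$ gives $\|h_j\|_t\ge ce^{cm}r^nA_s$. For all earlier queries, (11) with $k=(s+1)n-m$ gives $\|h_j\|_t\ge c\rho^{-m}r^nA_s$. For large $m$, therefore,
$$\|\tilde z_j-\bar x_s\|_t\ge R_s\qquad(j\le(s+1)n).\tag{12}$$

Let $O$ be the outer function with boundary modulus $\phi/\psi_t$ and $O(0)>0$. It has real coefficients, and $O(r)=\Gamma$. Define
$$a=w^{-(s+1)n}O\in V_{(s+1)n},\qquad\chi(x)=\epsilon\min\big\{R_s/2,\ \max\{0,R_s-\|x-\bar x_s\|_t\}\big\},$$
$$F_{s+1}(x)=F_s(x)-\chi(x)a,\qquad q_{s+1}=q_s+\tfrac12\epsilon R_s\,a.$$
By (12), $F_{s+1}$ agrees with every answer given so far. Property (ii) is clear.

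The function $\chi$ vanishes off the interior of $\mathcal O_s$. So $F_{s+1}$ satisfies the inequalities of B.1 off that interior by (i), and on $\mathcal O_s$ by Step 3. Any segment splits into at most three pieces of these two kinds. Adding the inequalities over the pieces gives B.1 on $H$.

Next, $A_{s+1}=r^nA_s(1+\epsilon m^4\Gamma/2)$, so
$$A_{s+1}/A_s\ge\rho^n(1-C\delta m^3)(1+c_1\delta m^4/4).$$
For $m$ large and $\delta$ small this yields
$$(1+\delta)\rho^n\le A_{s+1}/A_s\le2\rho^n.\tag{13}$$

For large $m$ we have $8T^2\rho^n\le1$, and hence $TR_{s+1}\le R_s/(4T)$. For small $\delta$,
$$\|\bar x_{s+1}-\bar x_s\|\le\epsilon R_sT/(2\eta)\le R_s/(4T).$$
So $\mathcal O_{s+1}$ lies within distance $R_s/(2T)$ of $\bar x_s$. In particular $\mathcal O_{s+1}\subset\mathcal O_s$, and $\chi=\epsilon R_s/2$ on $\mathcal O_{s+1}$. This proves (iii).

*Step 5: conclusion.* The $R_s$ decrease geometrically. Hence $F_s$ converges uniformly to an operator $\tilde F$ that satisfies B.1 and agrees with all the answers. Its zero $\tilde x=\lim\bar x_s$ lies in every $\mathcal O_s$, so $\|\tilde x\|\le C$.

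Since $\|\cdot\|\ge\|\cdot\|_0$, (11) gives, for large $m$,
$$\operatorname{dist}(\tilde x,V_{sn})\ge cA_s-TR_s\ge(c-Tm^4\rho^n)A_s\ge cA_s/2 .$$
Let $\tilde\rho=\rho(1+\delta)^{1/n}<1$ and $s=\lceil N/n\rceil$. By (13), $A_s\ge\tilde\rho^{\,N+n}$. Since $V_N\subset V_{sn}$, Lemma 6.1 completes the proof. □

## 7 Conclusions

For strongly monotone Lipschitz inclusions, we raised the leading constant in the linear rate per evaluation from $1/2$ to $3/5$ without additional assumptions. When $F$ is differentiable at the solution, the optimal asymptotic factor for deterministic methods in infinite dimension is exactly $\rho$, whose leading constant is $4/(3\sqrt3)$.

For general Lipschitz operators the optimal factor lies in $]\rho,\bar\rho]$, and we have not determined it. The gap in Theorem 6.2 is positive for each $\kappa$, but the proof does not show that it survives in the leading constant as $\kappa\to\infty$.

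## References

1. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7, 323–345 (1999).
2. Marques Alves, M., Svaiter, B.F.: A variant of the hybrid proximal extragradient method for solving strongly monotone inclusions and its complexity analysis. J. Optim. Theory Appl. 168, 198–215 (2016).
3. Kotsalis, G., Lan, G., Li, T.: Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. arXiv:2011.02987.
4. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. 30, 1451–1472 (2020).
5. Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373.
6. Beckermann, B., Goreinov, S.A., Tyrtyshnikov, E.E.: Some remarks on the Elman estimate for GMRES. SIAM J. Matrix Anal. Appl. 27, 772–778 (2005).
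7. Eiermann, M., Niethammer, W., Varga, R.S.: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. 47, 505–533 (1985).
8. Beckermann, B.: Image numérique, GMRES et polynômes de Faber. C. R. Math. Acad. Sci. Paris 340, 855–860 (2005).
9. Shugart, H., Altschuler, J.M.: Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052.
10. Wu, W., Chen, J., Jovanović, M.R., Georgiou, T.T.: Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.
11. Van Scoy, B., Lessard, L.: The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. IEEE Control Syst. Lett. (2025).
12. Drori, Y., Taylor, A.: On the oracle complexity of smooth strongly convex minimization. J. Complexity 68, 101590 (2022).
13. Duren, P.L.: Univalent Functions. Springer, New York (1983).
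14. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964–979 (1979).
15. Ou, H., Themelis, A., Latafat, P.: An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936.
16. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38, 431–446 (2000).
17. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).
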